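# Accuracy of Stacked Observation-Information Towers: When n Towers Match the Optimal Set-Membership Filter up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Observation-Information Tower (OIT) of Cong, Wang and Zhou encloses the optimal set-membership estimate by propagating each measurement separately and intersecting once. This paper asks whether the lost accuracy returns when towers are built from towers. We consider $n$-state linear time-invariant systems with fixed bounded initial and process-noise sets and arbitrary time-varying measurement-noise sets, all convex and symmetric. A stack of towers is *uniformly tight* if it lies inside the optimal estimate computed with all bounds multiplied by one constant, independent of time, data and measurement-noise sets. For full-dimensional process noise, $n$ towers are uniformly tight whenever the sensors are *rate-free*, a condition on the Jordan chains of unit-circle eigenvalues. The number $n$ cannot be lowered in general. If the condition fails, no finite stack is uniformly tight, apart from one resonant case that is left open. For minimal single-input single-output systems, $n$ towers are uniformly tight if there is no zero in $0<|z|<1$ and no multiple zero on $|z|=1$, and otherwise no finite stack is. The same criteria decide whether a bounded number of past measurements determines the optimal estimate up to a constant. The constants depend on the system and are not explicit.

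## 1 Introduction

The optimal Set-Membership Filter (SMF) returns all states consistent with the data and the noise bounds [2]. To reach time $k$, it alternates $k$ times between a Minkowski sum and an intersection. Exact propagation is expensive [3], so practical filters simplify the set at each step [4]. These losses can accumulate, which is known as the wrapping effect [5].

Cong, Wang and Zhou [1] introduced an enclosure with a single alternation, the Observation-Information Tower (OIT), and used its boundedness to study filter stability. In their double-integrator simulation, the OIT coincides with the optimal estimate at one displayed time. In general it is larger, because each measurement may be explained by a different process-noise sequence; this loss is also noted in [6]. To our knowledge, its size has not been studied. Since the construction turns one sequence of sets into another, it can be repeated. *How many repetitions recover the optimal filter up to a constant factor?*

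A related question is how many past measurements are needed. Without process noise, Baranowski [7] shows that $n^2$ samples of a scalar output attain the minimax $\ell_\infty$ error. That argument works in the $n$-dimensional space of free trajectories. With process noise, the dimension of the trajectory space grows with time.

The closest mathematical results concern the Whitney extension problem. Fefferman [8] proved that smooth interpolation with tolerances can be tested on boundedly many points, and we use his theorem. Bierstone and Milman [9] and Shvartsman [10] lowered the number of points by a second argument on sets of bounded size; we borrow this two-stage plan. Repeated intersection of thickened sets appears in [11], and finiteness for Lipschitz selections is proved in [12]. For $A=I$, a stack of towers is a causal version of Shvartsman's balanced refinements [13]. He conjectured that $n$ suitably scaled refinements stabilize in dimension $n$, and proved it for $n\le2$. Our results allow general dynamics, but they concern symmetric sets and permit dilation, so they do not address that conjecture.

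For convex symmetric bounds, with only the measurement-noise sets varying in time, the contributions are as follows.

- For full-dimensional process noise and rate-free sensors, $\min\{n,n_{\rm c}+2\}$ towers are uniformly tight, where $n_{\rm c}$ counts the eigenvalues on the unit circle. For a chain of $n$ integrators, $n-1$ towers are not.
- For controllable systems, rate-freeness is necessary for any finite stack to be uniformly tight, provided that no non-real defective unit-circle eigenvalue $\lambda$ has $\lambda^3$ as an eigenvalue.
- For minimal single-input single-output systems, uniform tightness of a finite stack is characterized by the zeros.
- Whenever a finite stack is uniformly tight, boundedly many measurements suffice, and rounding the towers to ellipsoids costs only a time-independent factor.

Section 2 states the problems and Section 3 introduces the stack. Sections 4 and 5 give the criteria, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

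**Notation:** A *symmetric set* is nonempty, convex and equal to its negative. Its support function is $h_{\mathcal S}$. Both $\oplus$ and $\sum$ denote Minkowski sums, and an empty sum is $\{0\}$. The shift is $(\sigma f)_t=f_{t+1}$, and $\Delta=\sigma-1$. The letter $c$ and the symbol $O(1)$ denote bounds that may change from line to line. They depend on $(A,B,C,\mathcal W,\mathcal E_0)$ and on parameters fixed in the statement at hand, but never on time, data or measurement-noise sets.

## 2 System Model and Problem Description

### 2.1 Linear SMF with an Arbitrary Noise Schedule

Consider
$$x_{k+1}=Ax_k+Bw_k,\quad y_k=Cx_k+v_k,\qquad x_0\in\mathcal E_0,\ w_k\in\mathcal W,\ v_k\in\mathcal V_k. \tag{1}$$
The sets $\mathcal E_0\subset\mathbb R^n$ and $\mathcal W\subset\mathbb R^p$ are fixed, compact and symmetric, with nonempty interior. A *schedule* is any sequence of closed symmetric sets $\mathcal V_k\subseteq\mathbb R^m$. This covers exact measurements, missing measurements and switching sensors. A *record* is an output sequence that (1) can generate.

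Let $\mathcal Z_k[c]$ be the set of states at time $k$ consistent with the record when $\mathcal E_0$, $\mathcal W$ and all $\mathcal V_t$ are multiplied by $c$. The optimal estimate is $\mathcal Z_k=\mathcal Z_k[1]$. For $S\subseteq\{0,\dots,k\}$, let $\mathcal Z_{k,S}$ be the optimal estimate based only on the measurements at times in $S$. A bar over an estimate means that the record is zero. Put
$$\mathcal X_k=\{x: y_k-Cx\in\mathcal V_k\},\qquad \mathcal R_g=\sum_{j=0}^{g-1}A^jB\mathcal W,\qquad \mathcal E_k=A^k\mathcal E_0\oplus\mathcal R_g|_{g=k}.$$
Proposition 1 of [1] encloses the estimate in the state-evolution set $\mathcal E_k$ and the OIT of full height:
$$\mathcal Z_k\subseteq\mathcal E_k\cap\bigcap_{i=0}^k\big(A^{k-i}\mathcal X_i\oplus\mathcal R_{k-i}\big). \tag{2}$$

Split $\mathbb R^n$ into the invariant subspaces $E_{\rm s},E_{\rm c},E_{\rm u}$ belonging to eigenvalues of modulus below, equal to and above one. Let $n_{\rm c}=\dim E_{\rm c}$ and
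$$\ell_*=\min\{n,\ n_{\rm c}+2\}.$$
We use a norm whose unit ball $\mathbb B=\mathbb B_{\rm s}\oplus\mathbb B_{\rm c}\oplus\mathbb B_{\rm u}$ respects the splitting and contains $B\mathcal W$ and $\mathcal E_0$. The complex generalized eigenspace of $\lambda$ is $E_\lambda$.

### 2.2 Problem Description

**Definition 1 (Uniform Tightness).** An enclosure $\mathcal S_k\supseteq\mathcal Z_k$ is *uniformly tight* if there is a $c$ such that $\mathcal S_k\subseteq\mathcal Z_k[c]$ for all schedules, times and records. We say that *$r$ measurements suffice* if $\mathcal Z_{k,S}$ is uniformly tight for some choice of sets $S$ with $|S|\le r$. These sets may depend on $k$ and the schedule, but not on the record.

**Remark 1.** Differences of points of $\mathcal Z_k[c]$ lie in $2c\bar{\mathcal Z}_k$. In every direction, a uniformly tight enclosure is therefore at most $c$ times as wide as the optimal estimate is in the worst case. The same $c$ must serve for arbitrarily accurate sensors and arbitrarily long outages.

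**Problem 1 (Number of Towers).** When does a fixed number of repetitions of (2) give a uniformly tight enclosure, and how many are needed?

**Problem 2 (Number of Measurements).** When do boundedly many measurements suffice?

## 3 The Stacked Observation-Information Tower

**Definition 2 (Stack).** Let $\mathcal T_k^0=\mathcal X_k$ and
$$\mathcal T_k^{\ell+1}=\mathcal E_k\cap\bigcap_{i=0}^k\big(A^{k-i}\mathcal T_i^\ell\oplus\mathcal R_{k-i}\big). \tag{3}$$
We call $\mathcal T_k^\ell$ the stack of *depth* $\ell$, and the set with index $i$ in (3) its *floor* $i$.

Depth one is the right-hand side of (2). The next result links the two problems.

**Proposition 1 (Basic Properties).**

(i) $\mathcal Z_k\subseteq\mathcal T_k^{\ell+1}\subseteq\mathcal T_k^\ell$.

(ii) Depth $\ell$ is uniformly tight if and only if $\bar{\mathcal T}_k^\ell\subseteq c\bar{\mathcal Z}_k$ for some $c$ and all schedules and times. The same test applies to $\mathcal Z_{k,S}$.

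(iii) If $r$ measurements suffice, then depth $r+1$ is uniformly tight. If depth $\ell$ is uniformly tight, then $n^\ell$ measurements suffice.

*Proof:* See Appendix A. □

The proof of (iii) spends one level of the stack on each measurement. Up to constants, and with disturbances allowed in all directions, $\ell_*$ levels account for any fixed number of measurements.

**Definition 3 (Path).** A *path to $x$* is a sequence $x_{-1},\dots,x_k$ with $x_{-1}=0$ and $x_k=x$. Its *increments* are the vectors $x_{t+1}-Ax_t$, and its *size* is their largest norm.

Changing each point of a path by $O(1)$ changes its size by $O(1)$.

**Theorem 1 (Depth Reduction).** For every system (1) and every $N$, there is a $c$ with the following property. If $x\in\bar{\mathcal T}_k^{\ell_*}$ and $S\subseteq\{0,\dots,k\}$ has at most $N$ elements, then some path to $x$ of size at most $c$ satisfies $Cx_t\in c\mathcal V_t$ for all $t\in S$.

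*Proof:* See Appendix B. □

## 4 Tightness Under Full-Dimensional Process Noise

Passing from $N$ measurements to all of them requires a condition on the sensors. A *Jordan chain* is a sequence $v_1,\dots,v_q$ with $v_1\neq0$, $(A-\lambda)v_1=0$ and $(A-\lambda)v_{j+1}=v_j$.

**Definition 4 (Rate-Free Sensors).** The pair $(A,C)$ is *rate-free at $\lambda$* if $E_\lambda$ has a basis of Jordan chains with $Cv_j=0$ for all $j\ge2$. It is *rate-free* if this holds at every eigenvalue of modulus one.

**Lemma 1 (Chain Test).** Fix a Jordan basis of $E_\lambda$. Suppose that each of its eigenvectors $v_1$ starts some chain of the same length as its basis chain, with all $Cv_j\in\mathbb C\,Cv_1$. Then $(A,C)$ is rate-free at $\lambda$.

*Proof:* Put $v(s)=\sum_j v_{j+1}s^j$. If $Cv_1\ne0$, then $Cv(s)=h(s)Cv_1$ with $h(0)=1$. The first $q$ Taylor coefficients of $v(s)/h(s)$ form a chain from $v_1$ whose later vectors lie in $\ker C$. If $Cv_1=0$, the given chain already has this property. Chains with independent eigenvectors are jointly independent, so the new chains form a basis. □

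**Remark 2.** A pair is rate-free if $A$ has no defective eigenvalue on the unit circle. By Lemma 1, so is every detectable pair with a single output. Kinematic models with position sensors are also rate-free.

**Proposition 2 (Finiteness Principle for Paths).** Let $(A,C)$ be rate-free. There are $N$ and $c$ with the following property. Suppose that for every $S\subseteq\{0,\dots,k-1\}$ with $|S|\le N$, some path to $x$ of size at most one satisfies $Cx_t\in\mathcal V_t$ on $S$. Then some path to $x$ of size at most $c$ satisfies $Cx_t\in c\mathcal V_t$ for all $0\le t<k$.

*Proof:* See Appendix C. □

**Theorem 2 (Tightness Criterion).** If $\operatorname{rank}B=n$ and $(A,C)$ is rate-free, then there is a $c$ such that
$$\mathcal Z_k\subseteq\mathcal T_k^{\ell_*}\subseteq\mathcal Z_k[c]$$
for all schedules, times and records. Moreover, $n^{\ell_*}$ measurements suffice.

*Proof:* Let $x\in\bar{\mathcal T}_k^{\ell_*}$, so that $Cx\in\mathcal V_k$. Apply Theorem 1 with the $N$ of Proposition 2, and then apply Proposition 2 after rescaling. For any $B$, this gives
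$$\text{a path to }x\text{ of size at most }c\text{ with }Cx_t\in c\mathcal V_t\quad(0\le t\le k). \tag{4}$$
When $\operatorname{rank}B=n$, both $\mathcal E_0$ and $B\mathcal W$ contain a ball about the origin. Hence $x\in c\bar{\mathcal Z}_k$, and Proposition 1 applies. □

The next two results address the condition and the depth.

**Proposition 3 (Necessary Condition).** Let $(A,B)$ be controllable, and suppose that some depth is uniformly tight. Let $\lambda$ be an eigenvalue of modulus one such that $\lambda$ is real or $\lambda^3$ is not an eigenvalue. Then $(A,C)$ is rate-free at $\lambda$.

*Proof:* See Appendix D. □

**Proposition 4 (Sharpness of Depth $n$).** Let $n\ge2$, let $A$ be the upper triangular Jordan block with eigenvalue $1$, let $C=[1\ 0\ \cdots\ 0]$, and let $(A,B)$ be controllable. Then depth $n-1$ is not uniformly tight.

*Proof:* See Appendix E. □

With $B=I$, this system needs exactly $n$ towers. Theorem 2 and Propositions 1 and 3 give the following answer to Problems 1 and 2.

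**Corollary 1 (Dichotomy).** Let $\operatorname{rank}B=n$. Assume that no non-real defective eigenvalue $\lambda$ of modulus one has $\lambda^3$ as an eigenvalue. The following are equivalent:

(i) $(A,C)$ is rate-free;

(ii) depth $\ell_*$ is uniformly tight;

(iii) some depth is uniformly tight;

(iv) some fixed number of measurements suffices.

Bounded depth also controls the wrapping effect. A *$\gamma$-rounding* of $\mathcal S$, with $\gamma\ge1$, is a set $\hat{\mathcal S}\supseteq\mathcal S$ such that $\hat{\mathcal S}\oplus(-\hat{\mathcal S})\subseteq\gamma(\mathcal S\oplus(-\mathcal S))$. By John's theorem, the smallest ellipsoid containing a compact convex set, within its affine hull, is an $n$-rounding.

**Corollary 2 (Rounded Stacks).** If depth $\ell$ is uniformly tight, it remains so when the result of every application of (3) is replaced by a $\gamma$-rounding, for a fixed $\gamma$.

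*Proof:* Let $x^*$ generate the record. If $x_k^*\in\mathcal S\subseteq x_k^*+a\bar{\mathcal T}_k^j$, then $\hat{\mathcal S}\subseteq x_k^*+2\gamma a\bar{\mathcal T}_k^j$. By induction on the depth, the rounded stack lies in $x_k^*+2(2\gamma)^\ell\bar{\mathcal T}_k^\ell$. Now use Proposition 1(ii) and (A.1). □

**Remark 3.** These results concern accuracy. The stack has $k+1$ floors at time $k$, and we make no claim of bounded cost per step.

## 5 Tightness for Single-Input Single-Output Systems

With scalar process noise, a path need not be a trajectory. The resulting obstruction depends only on the zeros.

**Theorem 3 (Zero Criterion).** Let $m=p=1$, with $(A,B)$ controllable and $(A,C)$ observable. Then $\mathcal T_k^{\ell_*}\subseteq\mathcal Z_k[c]\oplus c\mathbb B$ for some $c$ and all schedules, times and records. Moreover, the following are equivalent:

(i) $C(zI-A)^{-1}B$ has no zero in $0<|z|<1$ and no multiple zero on $|z|=1$;

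(ii) depth $\ell_*$ is uniformly tight;

(iii) some depth is uniformly tight;

(iv) some fixed number of measurements suffices.

*Proof:* See Appendix F. □

**Remark 4.** Nonzero minimum-phase zeros are harmful here. Such a zero lets a long run of accurate measurements constrain the present state regardless of the disturbance. A stack of bounded depth can exploit only a bounded part of that run.

## 6 Illustrative Examples

*Position sensor.* Let
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}\beta\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
The system is minimal, with transfer function $(\beta(z-1)+1)/(z-1)^2$. By Proposition 4, the enclosure (2) is not uniformly tight for any $\beta$. By Theorem 3, two towers are uniformly tight if $\beta\le1/2$ or $\beta=1$, and no finite stack is for other $\beta$. The observable example of [1] has $\beta=1/2$. It needs exactly two towers and lies on the boundary of the criterion.

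*Position and velocity sensors.* Keep $A$ and take $B=I$. With the position sensor alone, two towers are uniformly tight by Theorem 2. With $C=I$, the pair is not rate-free. Take $\mathcal V_t=\mathbb R\times\{0\}$ and the zero record. The optimal position interval has length $O(k)$, whereas Appendix D shows that the stack of depth $\ell$ contains positions of order $(k/\ell)^2$.

## 7 Conclusion

We have determined when stacked OITs match the optimal SMF up to a constant, uniformly over symmetric noise schedules, for two classes of systems. These are non-resonant systems with full-dimensional process noise and minimal single-input single-output systems. In both, either $n$ towers are enough or no finite number is. The resonant case of Corollary 1, general multivariable systems with rank-deficient process noise, and explicit constants remain open.

## Appendix A. Proof of Proposition 1

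*Part (i).* By induction, every trajectory consistent with the record stays in all the stacks. Floor $k$ of $\mathcal T_k^{\ell+1}$ is $\mathcal T_k^\ell$.

*Part (ii).* Necessity follows from $\bar{\mathcal Z}_k[c]=c\bar{\mathcal Z}_k$. For sufficiency, let $x^*$ generate the record. Adding or subtracting this trajectory, with induction on $\ell$ for the first inclusion, gives
$$\mathcal T_k^\ell-x_k^*\subseteq2\bar{\mathcal T}_k^\ell,\qquad \mathcal Z_{k,S}-x_k^*\subseteq2\bar{\mathcal Z}_{k,S},\qquad x_k^*+a\bar{\mathcal Z}_k\subseteq\mathcal Z_k[a+1]\quad(a>0). \tag{A.1}$$

*Part (iii).* Let $|S|\le r$. Starting from a point of $\bar{\mathcal T}_k^{r+1}$, descend through the floors at the times of $S$, latest first, and finish with the state-evolution set. This produces a trajectory, so $\bar{\mathcal T}_k^{r+1}\subseteq\bar{\mathcal Z}_{k,S}$.

For the converse we use a standard selection fact: among finitely many symmetric sets $\mathcal S_j\subseteq\mathbb R^n$, one can choose at most $n$ whose intersection lies in $2n\bigcap_j\mathcal S_j$. If the sets are closed with nonempty interior, their polars are compact. From the union of the polars, choose a basis of its span with maximal volume. By Cramer's rule, every element of the union has coordinates in $[-1,1]$. The sets that supplied the basis then work with factor $n$. In general, apply this to $\operatorname{cl}\mathcal S_j\oplus\eta\mathbb B$, let $\eta\to0$ along a sequence with a fixed selection, and use $\operatorname{cl}\mathcal S_j\subseteq2\mathcal S_j$.

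We claim that $\bar{\mathcal Z}_{k,S}\subseteq(2n)^\ell\bar{\mathcal T}_k^\ell$ for some $S$ with $|S|\le n^\ell$. For $\ell=0$, take $S=\{k\}$. For the inductive step, select at most $n$ of the sets in (3). Take the union of the index sets that the inductive hypothesis assigns to the selected floors. The set $\mathcal E_k$ needs no measurement. Part (ii) completes the proof. □

## Appendix B. Proof of Theorem 1

We need two lemmas.

**Lemma 2 (Growth on the Unit Circle).**

(a) For each $L$ there is a $c$ such that $\sum_{j\in I}A^j\mathbb B_{\rm c}\subseteq c\sum_{j\in J}A^j\mathbb B_{\rm c}$ whenever $J\subseteq I$ are intervals of integers with $|I|\le L|J|$.

(b) If $(A,B)$ is controllable and $|\lambda|=1$, then $g^q\operatorname{Re}v\in c\|v\|\mathcal R_g$ for all $v\in(A-\lambda)^{q-1}E_\lambda$ and $g\ge2n$.

*Proof:* On $E_\lambda$, write $A=\lambda e^M$, where $M$ is nilpotent and $M^jE_\lambda=(A-\lambda)^jE_\lambda$. For a functional $\varphi$, the function $p_\lambda(s)=\varphi e^{sM}|_{E_\lambda}$ is a polynomial of degree below $n$. The support function of $A^j\mathbb B_{\rm c}$ at $\varphi$ is comparable to $\sum_{|\lambda|=1}\|p_\lambda(j)\|$.

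If $|J|\ge n$, then $J$ contains $\lfloor|J|/n\rfloor$ disjoint $n$-term progressions of step $\lfloor|J|/n\rfloor$. Lagrange interpolation on each gives
$$|J|\max_{\operatorname{dist}(s,J)\le L|J|}\|p_\lambda(s)\|\le c\sum_{j\in J}\|p_\lambda(j)\|.$$
This proves (a) for $|J|\ge n$. Otherwise $|I|$ is bounded, and (a) follows from the invertibility of $A$ on $E_{\rm c}$. For (b), the same inequality and controllability give
$$g^q\|\varphi M^{q-1}\|\le cg\max_{[0,g]}\|p_\lambda\|\le c\sum_{j=0}^{g-n}\|\varphi A^j\|\le c\,h_{\mathcal R_g}(\varphi).$$
Finally, $|\varphi v|\le c\|v\|\,\|\varphi M^{q-1}\|$. □

For the second lemma, consider a rooted tree with at most $N$ nodes. Write $P\preceq Q$ if $P$ is $Q$ or a descendant of $Q$. Each node carries a compact symmetric set $\mathcal D_Q\subset\mathbb R^n$. These sets span one common subspace of dimension $d$, and $\mathcal D_P\subseteq\mathcal D_Q$ when $P\preceq Q$. Each leaf also carries a symmetric set $\mathcal Y_Q\supseteq\mathcal D_Q$ with nonempty interior.

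At leaves put $\mathcal H_Q=\mathcal H_Q^0=\mathcal Y_Q$. At other nodes put $\mathcal H_Q^0=\mathbb R^n$ and
$$\mathcal H_Q=\bigcap_{P\text{ child of }Q}(\mathcal H_P\oplus\mathcal D_Q).$$
At all nodes put $\mathcal H_Q^{j+1}=\bigcap_{P\preceq Q}(\mathcal H_P^j\oplus\mathcal D_Q)$.

**Lemma 3 (Depth on a Tree).** For $\ell=\min\{n,d+1\}$, every node satisfies $\mathcal H_Q^\ell\subseteq c\mathcal H_Q$, where $c$ depends only on $n$ and $N$.

*Proof:* We pass to modules, define a rank, and induct on it.

*Step 1: Modules.* Suppose the lemma fails. Then there are instances indexed by $\nu=1,2,\dots$, with the same tree and with common subspace $\mathbb R^d\times\{0\}$, such that $\mathcal H_{Q_0}^\ell\not\subseteq\nu\mathcal H_{Q_0}$ at a fixed node $Q_0$.

Let $\mathbb F$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter. Let $\mathfrak o$ be its valuation ring of finite elements, and $\mathfrak m$ the maximal ideal of infinitesimals. For a sequence $\mathcal K=(\mathcal K_\nu)$ of symmetric sets, let $\mathcal K^*\subseteq\mathbb F^n$ be the $\mathfrak o$-module of classes of sequences $(\varphi_\nu)$ with $h_{\mathcal K_\nu}(\varphi_\nu)$ bounded. Then $(\mathcal K\oplus\mathcal K')^*=\mathcal K^*\cap\mathcal K'^*$.

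For sets with nonempty interior, $\mathcal K^*$ is finitely generated, by maximal-volume bases of the polars as in Appendix A. For such sets $(\mathcal K\cap\mathcal K')^*=\mathcal K^*+\mathcal K'^*$, since the polar of the intersection is the convex hull of the polars.

Let $L_Q,L_Q^j,D_Q$ be the modules of $\mathcal H_Q,\mathcal H_Q^j,\mathcal D_Q$. Then
$$L_Q=\sum_{P\text{ child of }Q}(L_P\cap D_Q)\quad(Q\text{ not a leaf}),\qquad L_Q^{j+1}=\sum_{P\preceq Q}(L_P^j\cap D_Q).$$
Also $L_Q^j\subseteq L_Q^{j+1}\subseteq L_Q\subseteq D_Q$. For $P\preceq Q$ we have $D_Q\subseteq D_P$ and $L_P\cap D_Q\subseteq L_Q$. Separating hyperplanes in the counterexamples give an element of $L_{Q_0}\setminus L_{Q_0}^\ell$. It therefore suffices to prove $L_Q=L_Q^\ell$ at every node.

*Step 2: Rank.* Let $D$ be one of the modules $D_Q$. It is the direct sum of $U=\{0\}\times\mathbb F^{n-d}$ and a free module of rank $d$, and $U\subseteq\mathfrak mD$. Let $L\subseteq\mathbb F^n$ be finitely generated. The Smith normal form over $\mathfrak o$ gives a basis $e_i$ of $D/U$ and scalars $a_i\in\mathbb F$ such that the image of $L$ in $\mathbb F^n/U$ is $\bigoplus_i\mathfrak oa_ie_i$. Define
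$$\operatorname{rk}(L,D)=\#\{i:a_i\notin\mathfrak m\}\le d.$$
This equals the dimension of the image of $L\cap D$ in $D/\mathfrak mD$. It also equals the minimal number of generators of $\tilde L=L/(L\cap\mathfrak mD)$. Hence the rank is monotone in $L$, and it is determined by either $L\cap D$ or $L+\mathfrak mD$.

Let $D'\supseteq D$ be another of the modules $D_Q$, and let $M\subseteq L\subseteq D'$ be finitely generated. Then
$$\operatorname{rk}(M,D')\ge\operatorname{rk}(L,D)\quad\Longrightarrow\quad L=M+(L\cap\mathfrak mD). \tag{B.1}$$
Indeed, the map $L\to D'/\mathfrak mD'$ factors through $\tilde L/\mathfrak m\tilde L$, whose dimension is $\operatorname{rk}(L,D)$. The hypothesis forces $M$ to span this space, and Nakayama's lemma gives (B.1).

*Step 3: Induction.* We prove the following for all nodes $Q$ and all $D=D_{Q'}$ with $Q\preceq Q'$.

- $(a_j)$ If $\operatorname{rk}(L_Q,D)\le j$, then $L_Q\cap D=\sum_{P\preceq Q}(L_P^j\cap D)$.
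- $(b_j)$ If $\operatorname{rk}(L_Q,D)>j$, then $\operatorname{rk}(L_P^j,D)>j$ for some $P\preceq Q$.

If $j\ge1$, assume both statements for $j-1$. Suppose that $Q$ is not a leaf and that all its children $P$ satisfy $\operatorname{rk}(L_P,D)\le j$. We first show
$$L_Q=L_Q^j+\sum_{P\text{ child of }Q}(L_P\cap\mathfrak mD). \tag{B.2}$$
The inclusion $\supseteq$ is clear. For $j=0$, the reverse inclusion holds because each $L_P\subseteq\mathfrak mD$. For $j\ge1$, fix a child $P$.

If $\operatorname{rk}(L_P,D_Q)\le j-1$, then $(a_{j-1})$ gives $L_P\cap D_Q\subseteq L_Q^j$. Otherwise $(b_{j-1})$ gives $P'\preceq P$ such that $M=L_{P'}^{j-1}\cap D_Q$ satisfies $\operatorname{rk}(M,D_Q)\ge j$. This $M$ lies in both $L_Q^j$ and $L_P\cap D_Q$. By (B.1), $L_P\cap D_Q=M+(L_P\cap\mathfrak mD)$. Summing over the children proves (B.2).

Statement $(a_j)$ follows by induction from the leaves, where it is trivial. Its hypothesis passes to the children. Intersect (B.2) with $D$, note that the last sum already lies in $D$, and apply $(a_j)$ to the children.

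For $(b_j)$, take a minimal $P\preceq Q$ with $\operatorname{rk}(L_P,D)>j$. If $P$ is a leaf, then $L_P^j=L_P$. Otherwise (B.2) applies at $P$ and gives $L_P+\mathfrak mD=L_P^j+\mathfrak mD$. In both cases the two ranks agree.

Finally take $D=D_Q$. Statement $(a_d)$ gives $L_Q=L_Q^{d+1}$. If $d=n$, then either $(a_{n-1})$ gives $L_Q=L_Q^n$, or $(b_{n-1})$ gives some $L_P^{n-1}\supseteq D_Q$. In the latter case $L_Q^n=D_Q\supseteq L_Q$. □

We now prove Theorem 1. The record is zero, and bars are omitted. Put $\mathcal X_{-1}=\mathcal T_{-1}^j=\{0\}$. Since $\mathbb B$ contains $\mathcal E_0$ and $B\mathcal W$,
$$\mathcal T_t^{j+1}\subseteq A^{t-i}\mathcal T_i^j\oplus\sum_{r=i+1}^tA^{t-r}\mathbb B,\qquad-1\le i\le t. \tag{B.3}$$

*Removing the stable part.* Let $\pi$ be the spectral projection onto $E'=E_{\rm c}\oplus E_{\rm u}$. Let $e=1$ if $E_{\rm s}\ne\{0\}$ and $e=0$ otherwise, and put $\mathcal U_t^j=\pi\mathcal T_t^{j+e}$. The stable components of the sets $\mathcal E_t$ are uniformly bounded. Hence every point of $\mathcal U_t^0$ is within $O(1)$ of $\mathcal X_t$, and $z=\pi x$ is within $O(1)$ of $x$.

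If $E'=\{0\}$, the path $0,\dots,0,x$ works. Otherwise put $\ell=\min\{\dim E',n_{\rm c}+1\}$. Then $\ell+e\le\ell_*$, so $z\in\mathcal U_k^\ell$.

*Building the tree.* Add $-1$ and $k$ to $S$. Take $S$ as the root, and split each node with at least two elements at a largest gap between consecutive elements. Let $s_Q$ and $t_Q$ be the first and last elements of $Q$. In the space $E'$, set
$$\mathcal D_Q=\sum_{r=s_Q}^{t_Q}A^{k-r}\mathbb B_{\rm c},\qquad\mathcal Y_{\{t\}}=A^{k-t}(\mathcal U_t^0\oplus\pi\mathbb B).$$
These sets satisfy the hypotheses of Lemma 3. We claim that
$$A^{k-t_Q}\mathcal U_{t_Q}^j\subseteq c\mathcal H_Q^j,\qquad0\le j\le\ell. \tag{B.4}$$
The case $j=0$ is clear. For $P\preceq Q$, (B.3) and the inductive hypothesis give
$$A^{k-t_Q}\mathcal U_{t_Q}^{j+1}\subseteq c\mathcal H_P^j\oplus\mathcal D_Q\oplus\sum_{r=t_P+1}^{t_Q}A^{k-r}\mathbb B_{\rm u}.$$
Negative powers of $A$ are summable on $E_{\rm u}$. The last sum therefore lies in $cA^{k-t}\mathbb B_{\rm u}\subseteq c\mathcal Y_{\{t\}}$ for every $t\in P$. Since $\bigcap_{t\in P}\mathcal Y_{\{t\}}\subseteq\mathcal H_P^j$, it can be absorbed into $c\mathcal H_P^j$. Intersecting over $P$ proves (B.4).

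*Constructing the path.* By (B.4) and Lemma 3, $z\in c\mathcal H_Q$ whenever $k\in Q$. Working down from the root, choose $z_Q\in c\mathcal H_Q$ such that $z_P-z_Q\in c\mathcal D_Q$ for each child $P$, with $z_Q=z$ whenever $k\in Q$.

Let $s<t$ be consecutive in $S$, and let $Q$ be the node split between them. Then $t_Q-s_Q+1\le|S|(t-s)$. By Lemma 2(a),
$$z_{\{t\}}-z_{\{s\}}\in c\mathcal D_Q\subseteq c\sum_{r=s+1}^tA^{k-r}\mathbb B_{\rm c}.$$
Thus the points $A^{t-k}z_{\{t\}}$, $t\in S$, lie on a sequence in $E'$ with bounded increments that ends at $z$. Each is within $O(1)$ of $c\mathcal X_t$. Bounded changes at the times of $S$ make the sequence start at $0$, end at $x$, and lie in $c\mathcal X_t$ on $S$. □

## Appendix C. Proof of Proposition 2

We use the following special case of Fefferman's theorem [8], which is restated as Theorem 1.5 in [10]. The $C^{r,1}$ norm controls all derivatives of order at most $r$ and the Lipschitz constants of those of order $r$. The $r$-jet of $F$ at $x$ is $J_xF$.

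**Fefferman's theorem.** *Given $r,d\ge1$, there are $N$ and $c$ with the following property. Let $E\subset\mathbb R^d$. For each $x\in E$, let $P_x$ be an $r$-jet. Let $\Sigma_x$ be a closed symmetric set of $r$-jets at $x$ that is preserved under multiplication by every jet $Q$ with $|Q(x)|\le1$. Suppose that on each subset of $E$ with at most $N$ points, some $F$ with $\|F\|_{C^{r,1}(\mathbb R^d)}\le1$ satisfies $J_xF\in P_x+\Sigma_x$. Then some $F$ with $\|F\|_{C^{r,1}(\mathbb R^d)}\le c$ satisfies $J_xF\in P_x+c\Sigma_x$ on all of $E$.*

Such sets $\Sigma_x$ are Whitney $\omega$-convex with constant one in the terminology of [8]. We need a version whose components have different smoothness. Encoding vector-valued functions by extra variables is a known device; see [14].

**Lemma 4 (Mixed Smoothness).** Given integers $q_1,\dots,q_D\ge1$, there are $N$ and $c$ with the following property. Let $E\subset\mathbb R$ be finite. For $s\in E$, let $u_s\in\mathbb R^D$, and let $\mathcal U_s\subseteq\mathbb R^D$ be closed and symmetric. Suppose that on each subset with at most $N$ points, some $g$ with all $\|g_i\|_{C^{q_i-1,1}(\mathbb R)}\le1$ satisfies $g(s)\in u_s+\mathcal U_s$. Then some $g$ with these norms at most $c$ satisfies $g(s)\in u_s+c\mathcal U_s$ on $E$.

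*Proof:* Put $r=\max_iq_i$ and $a_i=r+1-q_i$, so that $1\le a_i\le r$. For smooth compactly supported $\kappa$, define $T_\kappa f(s,\xi)=\int f(s+\xi\tau)\kappa(\tau)\,d\tau$. For $a\ge1$, integration by parts gives
$$\partial_s(\xi^aT_\kappa f)=-\xi^{a-1}T_{\kappa'}f,\qquad\partial_\xi(\xi^aT_\kappa f)=\xi^{a-1}T_{a\kappa-(\tau\kappa)'}f.$$
Fix $\kappa$ with integral one, and a smooth compactly supported cutoff $\chi$ equal to one near $0\in\mathbb R^D$. By these identities,
$$F(s,\xi)=\chi(\xi)\sum_i\xi_i^{a_i}T_\kappa g_i(s,\xi_i)$$
satisfies $\|F\|_{C^{r,1}}\le c\max_i\|g_i\|_{C^{q_i-1,1}}$.

At $(s,0)$, prescribe the jet $P_s=\sum_iu_{s,i}\xi_i^{a_i}$. Let $\Sigma_s$ consist of the jets whose restriction to the $\xi_i$-axis through $(s,0)$ is $u_i\xi_i^{a_i}+O(\xi_i^{a_i+1})$ for every $i$, with $u\in\mathcal U_s$. Multiplication by $Q$ multiplies $u$ by $Q(s,0)$, so $\Sigma_s$ has the required invariance.

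If $g(s)\in u_s+\mathcal U_s$, then $J_{(s,0)}F\in P_s+\Sigma_s$. After scaling, Fefferman's theorem gives one $F$ for all of $E$. Take $g_i=\partial_{\xi_i}^{a_i}F(\cdot,0)/a_i!$. □

**Lemma 5 (Interpolation).** If $|\Delta^qf|\le1$ on $\mathbb Z$, then $f$ extends to a smooth function on $\mathbb R$ with $|f^{(q)}|\le c$. If $f$ vanishes outside $\{0,\dots,k-1\}$, the extension vanishes outside $[-q,k]$.

*Proof:* Let $P_j$ be the polynomial of degree below $q$ interpolating $f$ at $j,\dots,j+q-1$. Use $\sum_j\phi(s-j)P_j(s)$, where $\phi$ is smooth, supported in $(-1,1)$, and has integer translates summing to one. On $[j,j+1]$ this equals $P_j+\phi(s-j-1)(P_{j+1}-P_j)$. The polynomial $P_{j+1}-P_j$ vanishes at $j+1,\dots,j+q-1$ and equals $\Delta^qf(j)$ at $j+q$. Its derivatives are therefore bounded on $[j,j+1]$. □

We now prove Proposition 2.

*From paths to functions.* Let $x^S$ be the given paths, and extend $e^S=x^S-x^\emptyset$ by zero to $\mathbb Z$. It has bounded increments and is supported in $\{0,\dots,k-1\}$. Solving forward on $E_{\rm s}$ and backward on $E_{\rm u}$ shows that its components there are $O(1)$.

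Use the bases of Definition 4 on the complexification of $E_{\rm c}$. Let chain $i$ have eigenvalue $\lambda_i$, length $q_i$ and eigenvector $v_{i,1}$. Write the $v_{i,1}$-coordinate of $e_t^S$ as $\lambda_i^tf_i^S(t)$. The Jordan equations give $\Delta^{q_i}f_i^S=O(1)$. Put $G_tu=\operatorname{Re}\sum_i\lambda_i^tu_iv_{i,1}$. Since $C$ annihilates the other chain vectors,
$$Ce_t^S\in CG_tf^S(t)+cC\mathbb B. \tag{C.1}$$

For $0\le t<k$, define
$$u_t=f^{\{t\}}(t),\qquad\mathcal U_t=\{u:CG_tu\in\mathcal V_t\oplus C\mathbb B\}.$$
For $-n\le t\le-1$ and $k\le t<k+n$, put $u_t=0$ and $\mathcal U_t=\{0\}$. By (C.1), $f^S(t)\in u_t+c\mathcal U_t$ on $S$. The same holds at the added times.

Interpolate by Lemma 5 and put $K=k+n$. The function $K^{-q_i}f_i^S(Ks)$ has bounded $q_i$-th derivative and is supported in an interval of length one. Its $C^{q_i-1,1}$ norm is therefore bounded. Apply Lemma 4 to the real and imaginary parts, and undo the scaling. This gives one $f$ with $\Delta^{q_i}f_i=O(1)$ and $f(t)\in u_t+c\mathcal U_t$ at all the listed times. If $n_{\rm c}=0$, this step is empty and $G_t=0$.

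*From functions to a path.* Give the $j$-th vector of chain $i$ the coordinate $(\sigma-\lambda_i)^{j-1}(\lambda_i^tf_i(t))$, and let $e_t$ be the real part of the resulting state. This sequence has bounded increments, and $Ce_t=CG_tf(t)$. The conditions at the added times give $e_{-1}=O(1)$ and $e_k=0$. By (C.1) with $S=\{t\}$,
$$C(x_t^\emptyset+e_t)\in c\mathcal V_t\oplus cC\mathbb B,\qquad0\le t<k.$$
Bounded changes at the times $-1,\dots,k-1$ give the required path. □

## Appendix D. Proof of Proposition 3

Let depth $\ell\ge1$ be uniformly tight, and suppose that $(A,C)$ is not rate-free at $\lambda$. Apply Lemma 1, using a real Jordan basis if $\lambda$ is real. There are $q\ge2$ and an eigenvector $v\in(A-\lambda)^{q-1}E_\lambda$ such that no chain of length $q$ from $v$ has all its outputs in $\mathbb Cu$, where $u=Cv$.

*Step 1: A large point in the stack.* Take $\mathcal V_t=\mathbb R\operatorname{Re}(\lambda^tu)$. By Lemma 2(b), there is a $\gamma>0$ such that for every $g\ge2n$, the free trajectory
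$$x_t^*=\gamma g^q\operatorname{Re}(\lambda^tv)$$
stays in $\mathcal R_g$. We claim that $x_t^*\in\bar{\mathcal T}_t^j$ for $t\ge jg$. This is clear for $j=0$. In the inductive step, $\mathcal E_t$ and all floors $i\le t-g$ contain $\mathcal R_g$. The other floors contain $A^{t-i}x_i^*=x_t^*$ by the inductive hypothesis.

Put $k=\ell g$. Uniform tightness gives a trajectory $x$ with $x_0=O(1)$, bounded increments, $Cx_t\in\mathcal V_t$ and $x_k=x_k^*$. The bounds do not depend on $g$. Continue $x$ by $x^*$ after time $k$.

*Step 2: A polynomial identity.* Let $\Pi$ be a matrix with kernel $\mathbb Cu$. On vector polynomials modulo $s^q$, consider the map
$$p\longmapsto\big((\lambda+s-A)p,\ \Pi Cp\big).$$
No $p$ in its kernel has $p(0)=v$. Choose a functional $\varphi$ with $\varphi v=1$ that annihilates $p(0)$ for all $p$ in the kernel. Then $p\mapsto\varphi p(0)$ factors through the map.

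The pairing that takes the coefficient of $s^{q-1}$ in a product is nondegenerate. Writing $z=\lambda+s$, we therefore obtain row polynomials $\alpha,\beta,\psi$ with
$$\alpha(z)(z-A)+\beta(z)\Pi C=(z-\lambda)^{q-1}\psi(z),\qquad\psi(\lambda)=\varphi. \tag{D.1}$$

*Step 3: Removing the output term.* We find a scalar polynomial $h$ with $h(\lambda)\ne0$ and $h(\sigma)\Pi Cx=O(1)$. If $u$ and its conjugate $\bar u$ are linearly dependent, then $\Pi Cx=0$ and we take $h=1$. This covers real $\lambda$.

Otherwise $Cx_t=\zeta_tu+\bar\zeta_t\bar u$ with $\zeta_t\in\mathbb R\lambda^t$, so that $\bar\zeta_t=\lambda^{-2t}\zeta_t$. Let $a$ be the characteristic polynomial of $A$. The Cayley–Hamilton theorem gives $a(\sigma)x=O(1)$, and hence $a(\sigma)\zeta=O(1)$. For $h(z)=a(\lambda^2z)$,
$$(h(\sigma)\bar\zeta)_t=\lambda^{-2t}(a(\sigma)\zeta)_t=O(1),\qquad h(\lambda)=a(\lambda^3)\ne0.$$
Since $\Pi Cx_t=\bar\zeta_t\Pi\bar u$, this $h$ works. Whenever $\lambda$ is not real, we also multiply $h$ by $z-\bar\lambda$.

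*Step 4: Contradiction.* By (D.1), the sequence $\eta=h(\sigma)\psi(\sigma)x$ satisfies $(\sigma-\lambda)^{q-1}\eta=O(1)$. Its first $q-1$ values are bounded, so $|\eta_k|\le cg^{q-1}$. But $x=x^*$ from time $k$ on, which gives $|\eta_k|\ge\frac12\gamma|h(\lambda)|g^q$. This is impossible for large $g$. □

## Appendix E. Proof of Proposition 4

The free trajectories are $X_t(P)=(P(t),\Delta P(t),\dots,\Delta^{n-1}P(t))$ with $\deg P<n$. Fix $\Lambda\ge1$. All constants in this appendix are independent of $\Lambda$.

*The schedule.* Let $c_0$ be a large constant. Choose rationals $0=\tau_1<\dots<\tau_{n+1}=1$, from right to left, so that
$$c_0\Lambda\tau_j\le(\tau_{j+1}-\tau_j)^n,\qquad1\le j\le n.$$
Choose $L$ so that all $L\tau_j$ are integers with gaps at least $2n$. Put $t_j=t_1+L\tau_j$ and $k=t_{n+1}$. Let $\mathcal V_t=\{0\}$ at $t_1,\dots,t_n$, and $\mathcal V_t=\mathbb R$ elsewhere.

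Let $\mathcal P$ be the finite family of polynomials $\Lambda L\prod_{i=1}^{n-1}(t-r_i)$ with $r_i\in\{t_1,\dots,t_n\}$. The vectors $X_t(P)$ with $P\in\mathcal P$ and $t_1\le t\le k$ form a set that does not depend on $t_1$. By Lemma 2(b), we can choose $t_1$ so large that this set lies in $\mathcal R_{t_1}$.

Suppose that $P'$ arises from $P\in\mathcal P$ by moving roots within $\{t_1,\dots,t_j\}$. Then $|\Delta^a(P-P')|\le c\Lambda\tau_jL^{n-a}$ on $[t_1,k]$ for $0\le a<n$. By Lemma 2(b), $c\mathcal R_g$ contains $g^{n-a}$ times the $(a+1)$-th coordinate vector. For large $c_0$, it follows that
$$X_t(P-P')\in\mathcal R_{t_{j+1}-t_j},\qquad t_1\le t\le k. \tag{E.1}$$

*A large point in the stack.* Let $t_1\le t\le k$, and let $j$ be the largest index with $t_j\le t$. We claim that $X_t(P)\in\bar{\mathcal T}_t^\ell$ whenever $P\in\mathcal P$ vanishes at every $t_a$ with $j-\ell\le a\le j$ and $1\le a\le n$.

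The case $\ell=0$ is clear. Assume the claim for $\ell$, and let $P$ satisfy its hypothesis for $\ell+1$. We have $X_t(P)\in\mathcal R_{t_1}\subseteq\mathcal E_t$. The floors $i$ fall into three groups.

- If $i<t_1$, then $\bar{\mathcal T}_i^\ell\supseteq\bar{\mathcal Z}_i=\mathcal E_i$, so the floor contains $\mathcal E_t$.
- If $i\ge t_{\max\{j-1,1\}}$, the inductive hypothesis applies to $P$ at time $i$.
- If $t_1\le i<t_{j-1}$, then $P$ has at least $\min\{\ell+1,j-1\}$ roots in $\{t_1,\dots,t_{j-1}\}$. Move them within this set to obtain a $P'$ that satisfies the inductive hypothesis at time $i$. Since $t-i\ge t_j-t_{j-1}$, (E.1) puts $X_t(P)$ in the floor.

This proves the claim. Apply it with $t=k$, $\ell=n-1$ and roots $t_2,\dots,t_n$. The set $\bar{\mathcal T}_k^{n-1}$ then contains a point with last coordinate $(n-1)!\,\Lambda L$.

*The optimal estimate.* Let $\xi$ be the first coordinate of a trajectory consistent with the zero record, extended freely to $\mathbb Z$. Then $\Delta^n\xi=O(1)$, and the last coordinate is $\Delta^{n-1}\xi+O(1)$. The extension from Lemma 5 vanishes at $t_1,\dots,t_n$. By Rolle's theorem, its $(n-1)$-th derivative vanishes somewhere in $[t_1,t_n]$. The last coordinate at time $k$ is thus at most $cL$ in absolute value. Since $\Lambda$ is arbitrary, depth $n-1$ is not uniformly tight. □

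## Appendix F. Proof of Theorem 3

Write the transfer function as $b/a$, with $a$ the characteristic polynomial and $b$ coprime to it. In controller coordinates, trajectories correspond to scalar sequences $\xi$ through
$$x_t=(\xi_t,\dots,\xi_{t+n-1}),\qquad w=a(\sigma)\xi,\qquad Cx=b(\sigma)\xi.$$
Let $\rho$ be the order of vanishing of $b$ at $0$.

**Lemma 6 (From Paths to Trajectories).** For every path $x$ of size at most one, there is a trajectory $x'$ with input $O(1)$ such that $x_t'-x_t=O(1)$ and $|Cx_t'|\le c|Cx_t|$ for $0\le t\le k$.

*Proof:* Extend $x$ by zero to the left and freely to the right, and put $f=Cx$. Choose a real polynomial $\theta(z)=\sum_{i=0}^d\theta_iz^i$ with $\theta(1)=1$ that vanishes to order at least $2n$ at $\lambda/\zeta$, for every root $\lambda$ of $a$ and every nonzero root $\zeta$ of $b$. This is possible because $\lambda/\zeta\ne1$.

For a sequence $u$ supported in $\{0,\dots,d\}$, let $Mu$ list the sums $\sum_ii^j\zeta^{-i}u_i$. Here $\zeta$ runs over the nonzero roots of $b$, and $j\ge0$ is below the multiplicity of $\zeta$. By division of Laurent polynomials, $Mu=0$ implies $u=b(\sigma)\Gamma u$ for a unique finitely supported sequence $\Gamma u$. Extend $\Gamma$ linearly from $\ker M$ to all such $u$.

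Put $u_i^t=\theta_if_{t+i}$. We have $f_{t+i}=CA^ix_t+O(1)$ for $0\le i\le d$. By the choice of $\theta$, the free response contributes nothing to $Mu^t$. Hence $Mu^t=O(1)$.

We now use the conformal reduction familiar from linear programming. Among vectors $e$ with $Me=Mu^t$ and each $e_i$ between $0$ and $u_i^t$, choose $e^t$ with minimal support. The closed cone with the sign pattern of $e^t$ meets $\ker M$ only at zero, since otherwise subtracting a kernel vector would reduce the support. There are finitely many such cones, so $\|e^t\|\le c\|Me^t\|=O(1)$.

Define $x'$ by the locally finite sum
$$\xi=\sum_t\sigma^{-t}\Gamma(u^t-e^t).$$
Since $\theta(1)=1$, we have $Cx_s'=f_s-\sum_ie_i^{s-i}$. Therefore $|Cx_s'-f_s|\le c\min\{1,|f_s|\}$.

The map $f\mapsto\sum_t\sigma^{-t}\Gamma u^t$ is linear, shift-invariant and of finite range. Thus $\xi=h(\sigma)f+O(1)$ for a fixed Laurent polynomial $h$. The Cayley–Hamilton theorem gives $a(\sigma)f=O(1)$, so the input $a(\sigma)\xi$ is bounded. Finally, $x'-x$ has bounded increments and bounded output, so it is bounded by observability. □

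*The additive bound.* The pair $(A,C)$ is rate-free by Remark 2, so (4) holds. Lemma 6 turns that path into a trajectory with bounded initial state, bounded input and outputs in $c\mathcal V_t$. Hence
$$\bar{\mathcal T}_k^{\ell_*}\subseteq c\bar{\mathcal Z}_k\oplus c\mathbb B. \tag{F.1}$$
The first assertion of the theorem follows from (A.1).

*(i) implies (ii).* Decompose a point of $\bar{\mathcal T}_k^{\ell_*}$ by (F.1). The bounded remainder $e$ lies in $c\bar{\mathcal T}_k^1$, because both other terms do. It suffices to show that $e\in c\bar{\mathcal Z}_k$.

The state $e$ fixes $\xi_k,\dots,\xi_{k+n-1}$, and hence the outputs at the times $k-\rho,\dots,k$. At those of these times that are nonnegative, the floors of $\bar{\mathcal T}_k^1$ place the outputs in $c\mathcal V_t$. For $t<k-\rho$, define $\xi_{t+\rho}$ backward by $(b(\sigma)\xi)_t=0$.

The characteristic roots of this backward recursion are the reciprocals of the nonzero roots of $b$. By (i), they lie in the closed unit disc, and those on the circle are simple. Thus $\xi=O(1)$. The input and initial state are bounded, so $e\in c\bar{\mathcal Z}_k$.

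*(iii) implies (i).* If (i) fails, then $b(\sigma)\xi=0$ has a real solution on $\mathbb Z$ that is unbounded as $t\to-\infty$. Its input $w=a(\sigma)\xi$ is also unbounded there, because Bézout's identity expresses $\xi$ as a polynomial in $\sigma$ applied to $w$. Let $\hat x$ be its state sequence.

Fix $\ell\ge1$ and take $\mathcal V_t=\{0\}$ for all $t$. By controllability, there is a $\gamma>0$ such that $\gamma\hat x_t\in\mathcal R_n$ and $\gamma w_t\in\mathcal W$ for $-n\ell\le t\le0$. For $k\ge n\ell$, induction on $j\le\ell$ gives
$$\gamma\hat x_{t-k}\in\bar{\mathcal T}_t^j,\qquad k-n(\ell-j)\le t\le k.$$
Indeed, in the inductive step $\mathcal E_t$ and the floors $i\le t-n$ contain $\mathcal R_n$. For the other floors, follow the trajectory itself. In particular, $\gamma\hat x_0\in\bar{\mathcal T}_k^\ell$.

By the backward recursion, every trajectory with zero output that ends at $\gamma\hat x_0$ has input $\gamma w_{t-k}$ for $\rho\le t<k$. These inputs are not bounded uniformly in $k$. Hence depth $\ell$ is not uniformly tight.

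Finally, (ii) implies (iii), and (iii) is equivalent to (iv) by Proposition 1. □
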